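# Automatic Second Order Regularity of Prox-Regular Sets in Atomless Function Spaces under Compactness Assumptions

Claude

*Autonomous unpublished manuscript*

Prox-regular sets in a uniformly convex space can be as rough as the unit sphere. We show that, over an atomless measure, suitable compactness forces them to satisfy Federer's quadratic condition. In every atomless Banach function space with moduli of convexity and smoothness of power type, a prox-regular subset of a finite dimensional subspace has locally positive Euclidean reach, and a prox-regular finite dimensional $C^1$ submanifold is $C^{1,1}$. For $1<p<2$, in atomless $L^p$ and in $W_0^{m,p}$ of a bounded open set, the quadratic condition characterizes prox-regularity among all locally compact closed sets. In $L^p$ this fails without compactness, and it fails in the presence of a single atom. In all the function spaces above, a function with compact sublevel sets and an everywhere single-valued proximal mapping is weakly convex. In atomless $L^p$, $1<p<\infty$, we determine the exact constant.

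*Keywords:* Prox-regular set, positive reach, metric projection, Banach function space, Sobolev space, Moreau envelope, weakly convex function

*2020 Mathematics Subject Classification:* Primary 49J52, 41A65; Secondary 46B20, 46E30

Federer [14] discovered that uniqueness of nearest points is a second order property. The points near a closed set $C\subset\mathbb R^n$ have unique Euclidean projections onto $C$ exactly when, locally,

$$\langle\varphi,y-x\rangle\le K\|\varphi\|\,\|y-x\|^2\quad\text{for } x,y\in C \text{ and } \varphi \text{ normal to } C \text{ at } x. \tag{1}$$

This inequality is insensitive to the choice of norm, and it is the source of the calculus of sets of positive reach. The Hilbert space theory was built on it by Shapiro [22], Clarke, Stern and Wolenski [10], and Poliquin, Rockafellar and Thibault [20].

Bernard, Thibault and Zlateva [5] carried the theory to uniformly convex spaces, with $\ell_p$, $L^p$ and Sobolev spaces as the intended examples; see also [6] and [2]. They proved that the metric projection is locally single-valued and continuous precisely for the sets which they call prox-regular. Inequality (1) is absent from their characterizations. Its substitute, $J$-hypomonotonicity, involves the duality mapping, and so does not reveal whether the class depends on the norm or is preserved by smooth changes of variables.

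Later work explained this absence. Balashov and Repovš [3] gave a sufficient condition for uniqueness of nearest points in terms of the modulus of convexity. G. M. Ivanov [16] studied (1) with the square replaced by another function. He showed that the best necessary condition has the order of the modulus of smoothness, and the best sufficient one has the order of the modulus of convexity. In $L^p$ with $1<p<2$ the exponents are $p$ and $2$, and for arbitrary closed sets the gap cannot be closed. For the finite dimensional manifolds of nonlinear approximation, curvature conditions sufficient for uniqueness go back to Rozema and Smith [21] and Chui and Smith [9].

We prove that the quadratic condition is nevertheless *necessary* when the measure has no atoms and the set is suitably compact. All the norms below have moduli of convexity and smoothness of power type, but no second order smoothness is assumed.

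* In every atomless Banach function space, a prox-regular subset of a finite dimensional $C^1$ submanifold satisfies (1) locally.
* In atomless Lebesgue, Orlicz and Musielak–Orlicz spaces (with the Luxemburg norm and a uniform $\Delta_2$ condition), the same holds for all prox-regular sets that are locally precompact in measure. It also holds for locally compact prox-regular sets in $W_0^{m,p}(\Omega)$, with $\Omega$ bounded and $1<p<2$.
* In every atomless Banach function space, a function with compact sublevel sets whose proximal mapping is everywhere single-valued is weakly convex. In $L^p$ the exact constant is $(p-1)/\lambda$ for $p\le2$ and $0$ for $p>2$, where $\lambda$ is the proximal parameter. The Euclidean case is due to Wang [24].

Consequently, for $1<p<2$, the locally compact prox-regular sets of atomless $L^p$ and of $W_0^{m,p}(\Omega)$ are exactly those satisfying (1) locally. They are stable under $C^{1,1}$ diffeomorphisms and subtransversal intersections.

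The proofs combine two facts. First, a compact set hardly distinguishes a normal functional from a weakly close one, and in an atomless space a weakly close functional can support the unit ball at a quite different point. Second, the norm of a function space has many points at which it is smooth to second order along a whole order interval. We obtain these points from Maurey's factorization theorem and the Borwein–Preiss variational principle.

Section 1 collects the background, and Section 2 establishes the first fact. Section 3 establishes the second and applies it to Moreau envelopes (Theorems 3.4 and 3.5). The main result on sets is Theorem 4.6, which is followed by its consequences and by examples delimiting its scope. Section 5 gives global estimates of the reach.

## 1. Notation and preliminaries

Throughout, $X$ is a real Banach space whose norm is uniformly convex and uniformly smooth, with both moduli of power type. This is the setting of [5]. The modulus of smoothness is denoted by $\rho_X$, and open and closed balls by $B(x,r)$ and $B[x,r]$. The normalized duality mapping $J:X\to X^*$ and its inverse $J^*$ are uniformly continuous on bounded sets.

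We call $X$ *2-uniformly convex* if its modulus of convexity has power type 2. Equivalently [25], for some $\gamma>0$,

$$\|v+h\|^2\ge\|v\|^2+2\langle Jv,h\rangle+\gamma\|h\|^2\qquad(v,h\in X). \tag{2}$$

Subspaces of $L^p$, $1<p\le 2$, satisfy (2) with $\gamma=p-1$, see [4].

For $\varphi\in X^*$ and $h\in X$ put

$$E(\varphi,h):=\big\|J^*\varphi+\|\varphi\|h\big\|-\|\varphi\|-\langle\varphi,h\rangle .$$

For a unit functional $\varphi$, this is the remainder in the first order expansion of the norm at $J^*\varphi$. The function $E$ is nonnegative, convex in $h$, positively homogeneous in $\varphi$, and uniformly continuous on bounded sets. Moreover

$$E(\varphi,h)\le E(\varphi,h)+E(\varphi,-h)\le2\|\varphi\|\rho_X(\|h\|). \tag{3}$$

In $L^p$ write $j(w)=|w|^{p-2}w$, so that $j(w)=\|w\|^{p-2}Jw$. Since $t-1\le(t^p-1)/p$, for $\|w\|=1$ we have

$$E(Jw,h)\le\frac1p\int\big(|w+h|^p-|w|^p-p\,j(w)h\big). \tag{4}$$

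If $p\le2$, the concavity of $t\mapsto t^{p/2}$ bounds the integrand by $\frac p2|w|^{p-2}h^2$. By homogeneity, for $w$ of any norm and $h$ vanishing where $w$ does,

$$E(j(w),h)\le\tfrac12\|w\|\int_{\{w\neq0\}}|w|^{p-2}h^2\qquad(1<p\le2). \tag{5}$$

**Prox-regular sets.** Let $C\subset X$ be nonempty and closed, with distance function $d_C$ and metric projection $P_C$. The cone $N_C^*(x)$ of *proximal normal functionals* at $x\in C$ consists of those $\varphi$ for which $x\in P_C(x+tJ^*\varphi)$ for some $t>0$. Each of them is a *Fréchet normal*, that is, $\langle\varphi,y-x\rangle\le o(\|y-x\|)$ as $y\to x$ in $C$.

Given $r>0$ and an open set $V$, we say that $C$ is *$(r,V)$-regular* if $P_C$ has nonempty values on $V$ and

$$d_C(x+rJ^*\varphi)=r\quad\text{for all } x\in C\cap V \text{ and } \varphi\in N_C^*(x) \text{ with } \|\varphi\|=1. \tag{6}$$

By the definition of $E$, condition (6) says that

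$$\langle\varphi,y-x\rangle\le rE\Big(\varphi,\frac{x-y}{r}\Big)\qquad(x\in C\cap V,\ \varphi\in N_C^*(x),\ y\in C). \tag{7}$$

We use the following parts of [5, Lemma 1.1, Theorems 4.9 and 5.2]. They may be taken as definitions.

**Theorem 1.1 ([5]).** (a) *The set $C$ is prox-regular at $\bar x\in C$ if and only if (6) holds for some $r>0$ and some open $V\ni\bar x$. This is also equivalent to $P_C$ being single-valued and continuous near $\bar x$.*

(b) *The set $C$ is uniformly $r$-prox-regular if and only if (6) holds at all points of $C$. This is also equivalent to $P_C$ being single-valued and continuous on $\{d_C<r\}$.*

In both cases $C$ is $(r,V)$-regular for a neighbourhood $V$ of $\bar x$, respectively of $C$. If $C\cap B[\bar x,\rho]$ is compact for some $\rho>0$, a single-valued projection is automatically continuous near $\bar x$. Prox-regularity then means just uniqueness of nearest points near $\bar x$.

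**Function spaces.** We call $X$ an *atomless function space* if, in addition to the standing assumptions:

* its elements are measurable functions on a $\sigma$-finite atomless measure space $(\Omega,\mu)$;
* $|u|\le|v|$ with $u$ measurable and $v\in X$ implies $u\in X$ and $\|u\|\le\|v\|$;
* it contains an almost everywhere positive function.

By reflexivity, $X^*$ is a space of the same kind under the integral pairing, and both norms are order continuous [18, Sections 1.a–1.c].

A *sign* is a measurable function $s:\Omega\to\{-1,1\}$. Multiplication by a sign is an isometry, so

$$J(sb)=sJb,\qquad E(s\varphi,h)=E(\varphi,sh).$$

The mappings $J$ and $J^*$ preserve nonnegativity. If $b>0$ a.e., then $Jb>0$ a.e., because otherwise $Jb$ would attain its norm at two different points of the unit ball.

We call $S\subset X$ *precompact in measure* if every sequence in $S$ has an a.e. convergent subsequence. Norm compact sets have this property. So do, for instance, bounded sets of monotone functions in $L^p[0,1]$.

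The following lemma is standard.

**Lemma 1.2.** *Let $\mu$ be $\sigma$-finite and atomless, and let $t_1,\dots,t_N\ge0$ be measurable functions with sum 1. There are measurable partitions $(\Omega_{n,l})_{l\le N}$ of $\Omega$ such that $1_{\Omega_{n,l}}\to t_l$ weak\* in $L^\infty(\mu)$ for every $l$.*

**Proof.** Replace $\mu$ by an equivalent probability. It carries independent random variables $U_n$, uniformly distributed on $[0,1[$. For a constant $t\in[0,1]$, the sequence $1_{\{U_n<t\}}-t$ is bounded and orthogonal, hence weak\* null. Approximation from above and below by simple functions extends the conclusion to measurable $t$. Take $\Omega_{n,l}=\{t_1+\dots+t_{l-1}\le U_n<t_1+\dots+t_l\}$. □

## 2. Weak approximation of normal functionals

In this section $C$ is $(r,V)$-regular and $x\in C\cap V$. We show that the functional on the right of (7) may be replaced by weak approximations of it. The first lemma uses the familiar approximation of Fréchet normals by proximal ones; compare [8].

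**Lemma 2.1.** *Let $x_n\to x$ in $C$, let $0<\varepsilon_n\to0$, and let $(\chi_n)$ be bounded in $X^*$. Suppose that $\langle\chi_n,y-x_n\rangle\le\varepsilon_n\|y-x_n\|$ for all $y\in C$ in some neighbourhood of $x_n$. Then, for every $y\in C$,*

$$\limsup_n\Big[\langle\chi_n,y-x\rangle-rE\Big(\chi_n,\frac{x-y}r\Big)\Big]\le0 .$$

*In particular, every Fréchet normal at $x$ satisfies the inequality in (7).*

**Proof.** By (7) and the uniform continuity of $E$, it suffices to find $y_n\to x$ in $C$ and $\psi_n\in N_C^*(y_n)$ with $\|\psi_n-\chi_n\|\to0$. We may assume $x_n\in V$. If $\|\chi_n\|\le\sqrt{\varepsilon_n}$, take $y_n=x_n$ and $\psi_n=0$.

Otherwise put $v_n=J^*\chi_n/\|\chi_n\|$. Choose $\tau_n\in\,]0,1/n[$ so small that $x_n+\tau_nv_n\in V$ and the hypothesis holds on $C\cap B[x_n,2\tau_n]$. Take $y_n\in P_C(x_n+\tau_nv_n)$ and set $a_n=v_n+(x_n-y_n)/\tau_n$. Then $\|a_n\|\le1$ and $\|y_n-x_n\|\le2\tau_n$, so

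$$\langle Jv_n,a_n\rangle\ge1-2\sqrt{\varepsilon_n}.$$

Uniform convexity gives $\|a_n-v_n\|\to0$ along these indices. Hence $\psi_n=\|\chi_n\|Ja_n$ has the required properties.

The last assertion follows by taking $(x_n)$ and $(\chi_n)$ constant. □

**Proposition 2.2.** *Let $\varphi$ be a Fréchet normal to $C$ at $x$. Suppose that $\varphi_n\to\varphi$ weakly, and uniformly on $S=C\cap B[x,\rho]$ for some $\rho>0$. Then*

$$\langle\varphi,y-x\rangle\le r\liminf_nE\Big(\varphi_n,\frac{x-y}r\Big)\qquad(y\in C).$$

**Proof.** We may assume $\|\varphi\|=1$. Put $v=J^*\varphi$, $t=r/2$ and $g(y)=\|x+tv-y\|$. By Lemma 2.1, $d_C(x+2tv)=2t$. Hence the minimum of $g$ on $C$ is $g(x)=t$.

Every minimizing sequence $(y_k)$ converges to $x$. Indeed, $a_k=(x+tv-y_k)/t$ satisfies $\|a_k\|\to1$ and $\|a_k+v\|\ge2$, so $a_k\to v$.

Apply Ekeland's principle [12] to $g_n=g-(\varphi_n-\varphi)$ on the complete set $S$. It gives $x_n\in S$ with

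$$g_n(x_n)\le\inf_Sg_n+\frac1n,\qquad g_n(y)\ge g_n(x_n)-\frac1n\|y-x_n\|\quad(y\in S).$$

Since $g_n\to g$ uniformly on $S$, the sequence $(x_n)$ is minimizing for $g$. Thus $x_n\to x$.

The function $g$ is $C^1$ near $x$, with $\nabla g(x)=-\varphi$. For large $n$ put $\chi_n=-\nabla g_n(x_n)$. Then $\|\chi_n-\varphi_n\|\to0$, and $\langle\chi_n,y-x_n\rangle\le\frac2n\|y-x_n\|$ for $y\in C$ near $x_n$. Lemma 2.1 completes the proof. □

**Proposition 2.3.** *Let $X$ be an atomless function space, and let $C\cap B[x,\rho]$ be precompact in measure for some $\rho>0$. If $\varphi$ is a Fréchet normal at $x$ and $\psi\in X^*$ satisfies $|\varphi|\le\psi$, then*

$$\langle\varphi,y-x\rangle\le r\sup_{s}E\Big(s\psi,\frac{x-y}r\Big)\qquad(y\in C),$$

*the supremum being taken over all signs.*

**Proof.** Write $\varphi=\sigma\psi$ with $|\sigma|\le1$. Lemma 1.2 provides signs $s_n\to\sigma$ weak\*, so $s_n\psi\to\varphi$ weakly.

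For $w\in S=C\cap B[x,\rho]$ we have $\int_A\psi|w|\le\|\psi1_A\|\,\|w\|$. By order continuity, precompactness in measure and Vitali's theorem, $\psi S$ is relatively compact in $L^1(\mu)$. Therefore $s_n\psi\to\varphi$ uniformly on $S$, and Proposition 2.2 applies. □

## 3. Moreau envelopes in function spaces

In this section $X$ is an atomless function space. The next lemma supplies the points at which we shall test the norm. Points of second order smoothness of convex functions were studied by Fabian [13] and by Borwein and Preiss [7]. We apply the method of [7] in an auxiliary space which contains a prescribed order interval.

**Lemma 3.1.** *There is a constant $\kappa=\kappa(X)$ with the following property. For all $a,h\in X$ with $a\ge0$ and all $\delta>0$, there is $b\in X$ such that $b\ge a$, $\|b-a\|\le\delta$, and*

$$E(sJb,\tau h)\le\frac\kappa\delta\|b\|^2\,\tau^2\|h\|^2\quad\text{for every sign } s \text{ and every } \tau\in\mathbb R. \tag{8}$$

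**Proof.** We may assume $\|h\|=1$.

*Step 1. Factorization.* Identify $L^\infty(\mu)$, as a Banach lattice, with a space $C(Z)$. Consider the positive operator $T:C(Z)\to X$ given by $Tg=|h|g$, which has norm one.

The space $X$ has some finite cotype $q\ge2$ [18, Theorem 1.e.16]. Fix $Q>q$. By Maurey's theorem, every operator of norm one from a $C(Z)$ space to $X$ is $Q$-summing, with $Q$-summing norm at most a constant $c=c(X,Q)$ [11, Theorem 11.14]. Pietsch's theorem [11, Chapter 2] then gives a regular probability $\nu$ on $Z$ with $\|Tg\|\le c\|g\|_{L^Q(\nu)}$.

Thus $T$ extends to a positive operator of norm at most $c$ on $Y=L^Q(\nu)$. We recall from [4] that

$$\|g+g'\|_Y^2+\|g-g'\|_Y^2-2\|g\|_Y^2\le2(Q-1)\|g'\|_Y^2. \tag{9}$$

*Step 2. Choice of $b$.* We use the Borwein–Preiss principle [7] in the following form. Let $G$ be continuous on $Y$, with $G(0)<\inf G+\varepsilon$, and let $R>0$. Then there is a function $\Theta=\sum_n\alpha_n\|\cdot-g_n\|_Y^2$, with $\alpha_n\ge0$, $\sum\alpha_n=1$ and $(g_n)$ bounded, such that $G+\varepsilon R^{-2}\Theta$ attains its minimum at a point of norm at most $R$.

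Put $L=c^2/\delta$ and

$$G(g)=L\|g\|_Y^2-\big\|a+T|g|\big\|.$$

Then $G(g)-G(0)\ge L\|g\|_Y^2-c\|g\|_Y\ge-\delta/4$. Take $\varepsilon=\delta$ and $R=\delta/c$, so that $\varepsilon R^{-2}=L$. Let $g$ be the resulting minimizer, and set $b=a+T|g|$. Then $b\ge a$ and $\|b-a\|\le\delta$.

Comparing the values of $G+L\Theta$ at $g$ and at $g\pm g'$, and using (9), we get

$$\big\|a+T|g+g'|\big\|+\big\|a+T|g-g'|\big\|-2\|b\|\le4L(Q-1)\|g'\|_Y^2\qquad(g'\in Y).$$

*Step 3. Conclusion.* Write $g=\sigma|g|$ with $\sigma:Z\to\{-1,1\}$. Given a sign $s$ and $t\in\mathbb R$, write $tsh=Tg''$ with $\|g''\|_\infty\le|t|$, and take $g'=\sigma g''$. Positivity of $T$ gives

$$|b\pm tsh|\le a+T\big||g|\pm g''\big|=a+T|g\pm g'| .$$

Hence $\|b+tsh\|+\|b-tsh\|-2\|b\|\le4L(Q-1)t^2$. For $t=\tau\|b\|$, the left side equals $E(sJb,\tau h)+E(sJb,-\tau h)$. This proves (8) with $\kappa=4(Q-1)c^2$. □

We also need to choose signs continuously. The device is that of Antosiewicz and Cellina [1] and Fryszkowski [15].

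**Lemma 3.2.** *Let $W\subset L^1(\mu)$ be compact, $\eta\in\,]0,1]$ and $\varepsilon>0$. One can assign a sign $s(w)$ to each $w\in W$ so that $w\mapsto s(w)b$ is continuous into $X$ for every $b\in X$, and*

$$\int s(w)w\ge\eta\|w\|_1-\varepsilon,\qquad\Big|\int s(w)w'\Big|\le\eta\|w'\|_1+\varepsilon\qquad(w,w'\in W).$$

**Proof.** Choose disjoint sets $A_1,\dots,A_N$ of finite positive measure such that $\|w-\Pi w\|_1\le\varepsilon/3$ on $W$. Here $\Pi w$ is the mean of $w$ on each $A_i$, and is zero elsewhere. Choose increasing families $A_i(t)\subset A_i$, $t\in[0,1]$, with $\mu(A_i(t))=t\mu(A_i)$.

Put $w_i=\int_{A_i}w$, and let $c_i(w)$ be the truncation of $3Nw_i/\varepsilon$ to $[-1,1]$. Let $s(w)=-1$ on the sets $A_i\setminus A_i\big(\frac{1+\eta c_i(w)}2\big)$, and $s(w)=1$ elsewhere. Continuity follows from the order continuity of the norm. Finally,

$$\int s(w)\Pi w'=\eta\sum_ic_i(w)w_i',\qquad c_i(w)w_i\ge|w_i|-\frac{\varepsilon}{3N},$$

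and these relations give both inequalities. □

For a proper function $f:X\to\mathbb R\cup\{+\infty\}$ and $\lambda>0$, let $P_\lambda f(u)$ be the set of minimizers in the definition of the Moreau envelope

$$e_\lambda f(u)=\inf_{w\in X}\Big\{f(w)+\frac1{2\lambda}\|w-u\|^2\Big\}.$$

We call $f$ *inf-compact* if its sublevel sets are norm compact. Such a function is lower semicontinuous and bounded below, and $P_\lambda f$ has nonempty values. We call $f$ *$\sigma$-weakly convex* if

$$f((1-t)x+ty)\le(1-t)f(x)+tf(y)+\frac\sigma2t(1-t)\|x-y\|^2\qquad(x,y\in X,\ 0<t<1).$$

For a unit vector $b$ put

$$\beta(b,h):=\limsup_{\tau\to0}\ \sup_s\frac{2E(sJb,\tau h)}{\tau^2}.$$

The next proof uses Schauder's theorem, as Vlasov did in the theory of Chebyshev sets [23].

**Proposition 3.3.** *Let $f$ be proper and inf-compact, and let $P_\lambda f$ be single-valued on $X$. Let $b>0$ a.e. with $\|b\|=1$. Then, for $x,y\in\operatorname{dom}f$ and $0<t<1$,*

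$$f((1-t)x+ty)\le(1-t)f(x)+tf(y)+\frac{t(1-t)}{2\lambda}\beta(b,y-x).$$

**Proof.** Put $h=y-x$, $z=(1-t)x+ty$, $\alpha=(1-t)f(x)+tf(y)$ and $\psi=Jb$. We may assume that $\beta=\beta(b,h)$ is finite. The mapping $P=P_\lambda f$ has closed graph and sends bounded sets into sublevel sets of $f$. It is therefore continuous.

Fix $\eta\in\,]0,1]$. For an integer $M\ge1$, the closed convex hull $K_M$ of $P(B[z,M])$ is compact. Apply Lemma 3.2 with $\varepsilon=M^{-2}$ to the set $\psi(K_M-z)\cup\{\psi h\}$. By Schauder's theorem, the continuous self-map

$$w\mapsto P\big(z-M\,s(\psi(w-z))\,b\big)$$

of $K_M$ has a fixed point $w_M$. Let $s$ be the corresponding sign, and put $v=Msb$ and $\ell=\langle s\psi,h\rangle$. Then $w_M=P(z-v)$, and

$$\langle Jv,w_M-z\rangle\ge M\eta\int\psi|w_M-z|-\frac1M,\qquad|\ell|\le\eta\|h\|+M^{-2}. \tag{10}$$

Compare the minimizer $w_M$ with $x$ and with $y$, and use $\|v+w_M-z\|^2\ge M^2+2\langle Jv,w_M-z\rangle$. This gives

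$$\lambda f(w_M)+\langle Jv,w_M-z\rangle\le\lambda\alpha+\tfrac12\Big[(1-t)\|v-th\|^2+t\|v+(1-t)h\|^2-M^2\Big]. \tag{11}$$

We have $\|sb+\tau h\|=1+\tau\ell+E(s\psi,\tau h)$. Hence, uniformly in $s$ as $\tau\to0$,

$$\|sb+\tau h\|^2\le1+2\tau\ell+\tau^2\big(\ell^2+\beta+o(1)\big).$$

Use this in (11) with $\tau=-t/M$ and $\tau=(1-t)/M$. The linear terms cancel, and (10) yields, as $M\to\infty$,

$$\lambda f(w_M)+M\eta\int\psi|w_M-z|\le\lambda\alpha+\tfrac12t(1-t)\big(\beta+\eta^2\|h\|^2\big)+o(1).$$

Thus $(w_M)$ stays in a compact sublevel set, and $\int\psi|w_M-z|\to0$. Since $\psi>0$ a.e., it follows that $w_M\to z$. Use the lower semicontinuity of $f$, and then let $\eta\downarrow0$. □

**Theorem 3.4.** *Let $X$ be an atomless function space, and let $f$ be proper and inf-compact. If $P_\lambda f$ is single-valued on $X$, then $f$ is $(4\kappa/\lambda)$-weakly convex, with $\kappa$ as in Lemma 3.1. If $X$ is moreover 2-uniformly convex, the following are equivalent:*

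(a) *$P_\lambda f$ is single-valued on $X$ for some $\lambda>0$;*

(b) *$P_\lambda f$ is single-valued on $X$ for all small $\lambda>0$;*

(c) *$f$ is $\sigma$-weakly convex for some $\sigma\ge0$.*

**Proof.** Given $h$, apply Lemma 3.1 with $\delta=1$ and a unit vector $a>0$. We obtain $b'>0$ with $1\le\|b'\|\le2$. For $b=b'/\|b'\|$, inequality (8) gives $\beta(b,h)\le4\kappa\|h\|^2$. Proposition 3.3 now proves the first assertion, and with it (a)⇒(c).

If (c) holds and $\lambda\sigma<\gamma$, then (2) shows that $f+\frac1{2\lambda}\|\cdot-u\|^2$ is strictly convex. This gives (b), and (b)⇒(a) is trivial. □

**Theorem 3.5.** *Let $X=L^p(\mu)$, with $\mu$ $\sigma$-finite and atomless. Let $f$ be proper and inf-compact, and let $\lambda_0>0$.*

(a) *For $1<p\le2$, the mapping $P_\lambda f$ is single-valued on $X$ for every $\lambda\in\,]0,\lambda_0[$ if and only if $f$ is $\frac{p-1}{\lambda_0}$-weakly convex.*

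(b) *For $2<p<\infty$, the mapping $P_{\lambda_0}f$ is single-valued on $X$ if and only if $f$ is convex.*

**Proof.** The "if" parts follow from strict convexity of the minimized function, using $\gamma=p-1$ in (a).

For the converses, let $h$ and $a>0$ be unit vectors. If $b>0$ is a unit vector and $h/b$ is bounded, then (4) and Taylor's formula give

$$\beta(b,h)\le(p-1)\int b^{p-2}h^2 .$$

For $p\le2$, take for $b$ the normalization of $|h|+\varepsilon a$. The integral is at most $(1+\varepsilon)^{2-p}$, so $\inf_b\beta(b,h)\le p-1$.

For $p>2$, let $e\ge0$ be a unit vector supported in a set $A$, and take for $b$ the normalization of $e+\varepsilon(|h|+a)$. As $\varepsilon\downarrow0$, the integral tends to $\int e^{p-2}h^2\le\|h1_A\|^2$. This is arbitrarily small for suitable $A$, so $\inf_b\beta(b,h)=0$.

Since $\beta(b,\cdot)$ is homogeneous of degree two, Proposition 3.3 concludes the proof. In case (a) we let $\lambda\uparrow\lambda_0$. □

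## 4. Second order characterizations of prox-regular sets

**Definition 4.1.** A closed set $C$ satisfies *Federer's condition* at $\bar x\in C$ if, for some $K>0$ and all $x,y\in C$ near $\bar x$,

$$d_C\Big(\frac{x+y}2\Big)\le K\|x-y\|^2. \tag{12}$$

This condition is unaffected by an equivalent renorming or by an enlargement of the ambient space. The next lemma is essentially known; see [14], [3, Theorem 1.1 and Remark 2.2] and [16]. We prove the local form that we need.

**Lemma 4.2.** *Federer's condition at $\bar x$ is equivalent to the validity of (1), for some $K$, for all $x,y\in C$ near $\bar x$ and all $\varphi\in N_C^*(x)$. If $X$ is 2-uniformly convex, it implies prox-regularity at $\bar x$.*

**Proof.** Assume (12). Take $x,y\in C$ close to $\bar x$, with $\ell=\|y-x\|\le1/(32K)$. Starting from $y_0=y$, choose $y_{k+1}\in C$ within $2K\|y_k-x\|^2$ of $(x+y_k)/2$. The vectors $u_k=2^k(y_k-x)$ satisfy

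$$\|u_{k+1}-u_k\|\le4K2^{-k}\|u_k\|^2 .$$

By induction, $\|u_k-u_0\|\le32K\ell^2\le\ell$. In particular, the construction stays near $\bar x$. For $\varphi\in N_C^*(x)$ we have $\limsup_k\langle\varphi,u_k\rangle\le0$, and so $\langle\varphi,y-x\rangle\le32K\|\varphi\|\ell^2$.

Assume (1), and let $z=(x+y)/2\notin C$. By Lau's theorem [17], there are points $z'$ arbitrarily near $z$ which have a nearest point $w\in C$. Apply (1) at $w$ to $J(z'-w)/\|z'-w\|$ and to each of $x$ and $y$. Averaging gives

$$d_C(z')\le\|z'-z\|+K\max(\|x-w\|,\|y-w\|)^2 .$$

The maximum is at most $\|x-y\|+2\|z'-z\|$, so (12) follows as $z'\to z$.

Finally, let (1) hold on $C\cap B(\bar x,3r)$, where $2rK\le\gamma$. Take $x\in C\cap B(\bar x,r)$ and a unit functional $\varphi\in N_C^*(x)$. By (2), $\|x+rJ^*\varphi-y\|\ge r$ for $y\in C\cap B(\bar x,3r)$. For the other points $y\in C$ this follows from the triangle inequality. Thus (6) holds. □

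We now prove the necessity of Federer's condition in three situations. In the first, nothing further is required of the function space.

We say that $C$ is *of finite type* at $\bar x$ if there is a finite dimensional subspace $F$ such that

$$d_F(x-y)=o(\|x-y\|)\quad\text{as } x,y\to\bar x \text{ in } C.$$

This holds if, near $\bar x$, the set $C$ lies in a finite dimensional $C^1$ submanifold: take for $F$ the tangent space. If $C$ is closed and of finite type at $\bar x$, then $C\cap B[\bar x,\rho]$ is compact for small $\rho$, because a bounded linear projection onto $F$ is bi-Lipschitz on it.

**Proposition 4.3.** *Let $X$ be an atomless function space. If $C$ is prox-regular and of finite type at $\bar x$, then it satisfies Federer's condition at $\bar x$.*

**Proof.** Let $C$ be $(r,V)$-regular, with $\bar x\in V$. Put $n=\dim F+1$ and $\eta=1/(8(n+1))$. Choose $\rho>0$ such that $B[\bar x,\rho]\subset V$, the set $S=C\cap B[\bar x,\rho]$ is compact, and $d_F(w-w')\le\eta\|w-w'\|$ on $S$. Choose $\delta\in\,]0,1]$ such that

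$$\|a\|\le n,\ \ \|b-a\|\le\delta\quad\Longrightarrow\quad\|Jb-Ja\|\le\frac1{4n}.$$

Let $x,y\in C$ be close to $\bar x$. Put $h=y-x$ and $z=(x+y)/2$, and suppose that $z\notin C$. Take $w_0\in P_C(z)$. Then $\|w_0-z\|\le\|h\|/2$, so $w_0\in S$.

*Step 1. Norming functionals.* The space $G=F+\mathbb R(w_0-z)$ has dimension at most $n$. Extend the coordinate functionals of an Auerbach basis of $G$ to $X$. This gives at most $n$ unit functionals $e_i^*$ with $\sum_i|\langle e_i^*,g\rangle|\ge\|g\|$ for $g\in G$.

For $w\in S$ we have $d_G(w-z)\le\eta\|w-w_0\|\le2\eta\|w-z\|$. Hence

$$\sum_i|\langle e_i^*,w-z\rangle|\ge\big(1-2(n+1)\eta\big)\|w-z\|=\tfrac34\|w-z\|. \tag{13}$$

*Step 2. Truncation.* Apply Lemma 3.1 to $a=J^*(\sum_i|e_i^*|)$, $h$ and $\delta$. Put $\psi=Jb$, so that $\psi\ge0$ and $\|\psi\|\le n+1$. Let $\chi_i$ be the pointwise truncation of $e_i^*$ to $[-\psi,\psi]$. Then $\|\chi_i\|\le1$. Also $|\chi_i-e_i^*|\le|Ja-Jb|$, so $\|\chi_i-e_i^*\|\le1/(4n)$.

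By (13), the function $g(w)=\big(\sum_i\langle\chi_i,w-z\rangle^2\big)^{1/2}$ satisfies

$$\frac{\|w-z\|}{2\sqrt n}\le g(w)\le\sqrt n\,\|w-z\|\qquad(w\in S).$$

Let $w$ minimize $g$ on $S$, and put $D=\|w-z\|$. Comparison with $w_0$ gives

$$0<d_C(z)\le D\le n\|h\|.$$

So $w\in B(\bar x,\rho)$ when $x,y$ are close enough to $\bar x$. Therefore $\varphi=-n^{-1/2}\nabla g(w)$ is a Fréchet normal to $C$ at $w$. It satisfies

$$|\varphi|\le\psi,\qquad\langle\varphi,z-w\rangle=\frac{g(w)}{\sqrt n}\ge\frac D{2n}.$$

*Step 3. The estimate.* Apply Proposition 2.3 at $w$ to the points $x$ and $y$, and average. The vectors $(w-x)/r$ and $(w-y)/r$ are the midpoints of $2(w-z)/r$ and $\pm h/r$. The convexity of $E$ in its second variable, together with (3) and (8), gives

$$\frac D{2n}\le r(n+1)\rho_X\Big(\frac{2D}r\Big)+\frac{\kappa(n+1)^2}{2\delta r}\|h\|^2 .$$

Since $D\le n\|h\|$ and $\rho_X(t)=o(t)$, the first term on the right is at most $D/(4n)$ for small $\|h\|$. This proves (12) with $K=2n(n+1)^2\kappa/(\delta r)$. □

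For sets that are not of finite type we use a mild monotonicity of the duality mapping. An atomless function space has *property* (D) if, for some constant $\kappa_0$,

$$0\le a\le b,\ \ \|a\|=1,\ \ \|b\|\le2\quad\Longrightarrow\quad Ja\le\kappa_0Jb .$$

Property (D) holds whenever the norm of $X$ is the Luxemburg norm of a modular $\int\Phi(\omega,|u(\omega)|)\,d\mu$ of the following kind. The function $\Phi(\omega,\cdot)$ is convex, of class $C^1$ and positive on $]0,\infty[$, with $\Phi(\omega,0)=\Phi'(\omega,0)=0$, and $t\Phi'(\omega,t)\le\theta\,\Phi(\omega,t)$ for a constant $\theta$.

Indeed, a unit vector $a\ge0$ has $Ja=\Phi'(a)/\int a\Phi'(a)$, and the denominator lies in $[1,\theta]$. Moreover $\Phi(2t)\le2^\theta\Phi(t)$, whence $\Phi'(2t)\le\theta2^{\theta-1}\Phi'(t)$. Since $a\le2b/\|b\|$, property (D) follows with $\kappa_0=\theta^22^{\theta-1}$. This covers $L^p$, as well as the Orlicz and variable exponent spaces of this kind that satisfy our standing assumptions.

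**Proposition 4.4.** *Let $X$ be an atomless function space with property (D), and let $C$ be $(r,V)$-regular. Let $x\in C\cap V$, and suppose that $C\cap B[x,\rho]$ is precompact in measure for some $\rho>0$. Then*

$$\langle\varphi,y-x\rangle\le\frac{4\kappa\kappa_0}r\|\varphi\|\,\|y-x\|^2\qquad(\varphi\in N_C^*(x),\ y\in C).$$

**Proof.** Let $\|\varphi\|=1$. Apply Lemma 3.1 with $a=J^*|\varphi|$, $h=x-y$ and $\delta=1$. By (D), $|\varphi|\le\kappa_0Jb$. Now use Proposition 2.3 with $\psi=\kappa_0Jb$, and then (8). □

The third situation is that of Sobolev spaces. Let $\Omega\subset\mathbb R^d$ be bounded and open, and let $m\ge1$. We give $W_0^{m,p}(\Omega)$ the norm $\big(\sum_{|\alpha|\le m}\|D^\alpha u\|_p^p\big)^{1/p}$. Derivatives cannot be multiplied by arbitrary signs, so we use laminates, a standard tool in the calculus of variations [19].

**Proposition 4.5.** *Let $X=W_0^{m,p}(\Omega)$ with $1<p<2$. There is a constant $c$ such that, for every unit functional $\varphi$ and every $h\in X$, some sequence $(\varphi_k)$ converges weakly to $\varphi$ and satisfies*

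$$\limsup_kE(\varphi_k,h)\le c\|h\|^2 .$$

**Proof.** The letter $c$ denotes constants depending only on $\Omega$, $m$ and $p$. The map $u\mapsto Du=(D^\alpha u)_{|\alpha|\le m}$ embeds $X$ isometrically in $\mathcal L=L^p(\Omega\times\{|\alpha|\le m\})$. Let $N$ be the number of multi-indices of order $m$. We let $j$ act coordinatewise.

*Step 1. A finite dimensional decomposition.* A nonzero polynomial cannot vanish on $]0,\infty[^d$. Hence the vectors $(j(\eta)^\alpha)_{|\alpha|=m}$, with $\eta\in\,]0,\infty[^d$, span $\mathbb R^N$. Since $j(\eta)^\alpha=j(\eta^\alpha)$, we can choose $\eta_1,\dots,\eta_N\in\,]0,\infty[^d$ so that, with $\zeta_l=(\eta_l^\alpha)_{|\alpha|=m}$, the vectors $j(\zeta_l)$ form a basis. Put $\eta_{N+l}=\eta_l$ and $\zeta_{N+l}=-\zeta_l$, and define

$$G_l(A)=\tfrac13j(A+2\zeta_l)+\tfrac23j(A-\zeta_l)\qquad(A\in\mathbb R^N,\ 1\le l\le2N).$$

Then $G_l(0)=\frac13(2^{p-1}-2)\,j(\zeta_l)$, and the scalar factor is not zero.

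We claim that, for some $\varepsilon>0$, there are continuous functions $t_l(A,\xi)\ge0$ on $\{|A|\le\varepsilon,\ |\xi|\le\varepsilon^{p-1}\}$ such that

$$\sum_lt_l=1,\qquad\sum_lt_lG_l(A)=\xi. \tag{14}$$

To see this, set $t_l=\frac1{2N}+\tau_l$ and $t_{N+l}=\frac1{2N}-\tau_l$ for $l\le N$. Then (14) is a linear system for $\tau\in\mathbb R^N$. At $(A,\xi)=(0,0)$ its matrix is invertible and its solution is zero, which proves the claim. We also require $2\varepsilon\le\eta_l^\alpha$ for all $l$ and all $|\alpha|=m$.

*Step 2. Oscillating fields.* We may assume $h\ne0$. Put $e=h/\|h\|$ and $A=(D^\alpha e)_{|\alpha|=m}$. By the Poincaré inequality and the Hahn–Banach theorem, there is $\xi\in L^{p'}(\Omega;\mathbb R^N)$, with $p'=p/(p-1)$ and $\|\xi\|_{p'}\le c$, such that

$$\langle\varphi,u\rangle=\sum_{|\alpha|<m}\int j(D^\alpha e)D^\alpha u+\sum_{|\alpha|=m}\int\xi_\alpha D^\alpha u\qquad(u\in X). \tag{15}$$

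The function $M=\varepsilon^{-1}\big(1+|A|+|\xi|^{1/(p-1)}\big)$ satisfies $\|M\|_p\le c$. Apply Lemma 1.2 to the functions $t_l(A/M,\xi/M^{p-1})$, obtaining partitions $(\Omega_{k,l})_l$.

Let $\vartheta$ be the 1-periodic function equal to $2$ on $[0,\frac13[$ and to $-1$ on $[\frac13,1[$. Define $W_{k,n}\in\mathcal L$ as follows. Its components of order less than $m$ are those of $De$, and its components of order $m$ are

$$A(\omega)+M(\omega)\,\vartheta(n\,\eta_l\cdot\omega)\,\zeta_l\qquad(\omega\in\Omega_{k,l}).$$

Then $\|W_{k,n}\|\le c$. By the choice of $\varepsilon$, we have $|W_{k,n}|\ge|De|$ in every component. So (5), applied in $\mathcal L$, gives

$$E(j(W_{k,n}),Dh)\le c\|h\|^2. \tag{16}$$

As $n\to\infty$, the components of order $m$ of $j(W_{k,n})$ converge weakly to $\sum_l1_{\Omega_{k,l}}M^{p-1}G_l(A/M)$. By (14), this converges weakly to $\xi$ as $k\to\infty$. By (15), the iterated weak limit of $j(W_{k,n})$ induces the functional $\varphi$ on $X$.

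*Step 3. Realization in $X$.* Since $\vartheta$ has mean zero, it has a periodic $m$-th primitive $\Theta$. Fix $k$. Choose $g_l\in C_c^\infty(\Omega)$ close in $L^p$ to $M1_{\Omega_{k,l}}$ for $l\le N$, and to $-M1_{\Omega_{k,l}}$ for $l>N$. Put

$$u_n(\omega)=e(\omega)+n^{-m}\sum_lg_l(\omega)\,\Theta(n\,\eta_l\cdot\omega).$$

Then $u_n\in X$. By Leibniz's rule, $\limsup_n\|Du_n-W_{k,n}\|$ is at most $c$ times the sum of the approximation errors. Hence the distance from $W_{k,n}$ to $DX$ tends to zero as $n\to\infty$.

Bounded subsets of $\mathcal L^*$ are weakly metrizable, and $j:\mathcal L\to\mathcal L^*$ is uniformly continuous on bounded sets. A diagonal choice therefore gives $n(k)$ and $w_k\in X$ such that $\|Dw_k-W_{k,n(k)}\|\to0$ and such that the functionals

$$\varphi_k=j(Dw_k)\circ D=\|w_k\|^{p-2}Jw_k$$

converge weakly to $\varphi$. Since $E(\varphi_k,h)=E(j(Dw_k),Dh)$, the conclusion follows from (16) and the uniform continuity of $E$. □

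We can now state the main result on sets.

**Theorem 4.6.** *Let $C\subset X$ be closed and let $\bar x\in C$. Assume one of the following:*

(H1) *$X$ is an atomless function space, and $C$ is of finite type at $\bar x$;*

(H2) *$X$ is an atomless function space with property (D), and $C\cap B[\bar x,\rho]$ is precompact in measure for some $\rho>0$;*

(H3) *$X=W_0^{m,p}(\Omega)$ with $\Omega$ bounded and open and $1<p<2$, and $C\cap B[\bar x,\rho]$ is compact for some $\rho>0$.*

*Then (a)⇒(b)⇔(c)⇔(d) for the assertions:*

(a) *$C$ is prox-regular at $\bar x$;*

(b) *$C$ satisfies Federer's condition at $\bar x$;*

(c) *for some $K$, inequality (1) holds for all $x,y\in C$ near $\bar x$ and all $\varphi\in N_C^*(x)$;*

(d) *for some $K$, one has $\langle\varphi-\psi,x-y\rangle\ge-K\|x-y\|^2$ for all $x,y\in C$ near $\bar x$ and all $\varphi\in N_C^*(x)$, $\psi\in N_C^*(y)$ of norm at most one.*

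*If $X$ is 2-uniformly convex, in particular if it is $L^p$ or $W_0^{m,p}(\Omega)$ with $1<p<2$, all four assertions are equivalent. If $C\cap B[\bar x,\rho]$ is compact for some $\rho>0$, then (a) is equivalent to*

(e) *every point near $\bar x$ has exactly one nearest point in $C$.*

**Proof.** (b)⇔(c) is Lemma 4.2.

(c)⇒(d) follows by adding two inequalities, and (d)⇒(c) by taking $\psi=0$.

(a)⇒(b) under (H1) is Proposition 4.3.

(a)⇒(c) under (H2) is Proposition 4.4.

(a)⇒(c) under (H3) follows from Propositions 2.2 and 4.5, since a weakly convergent sequence of functionals converges uniformly on compact sets.

(b)⇒(a) in the 2-uniformly convex case is Lemma 4.2.

(a)⇔(e) in the compact case was noted after Theorem 1.1. □

**Corollary 4.7.** *Let $X$ be an atomless function space and let $C\subset X$ be closed. Suppose that every point near $\bar x\in C$ has a unique nearest point in $C$.*

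(a) *If $C$ lies in a finite dimensional subspace $F$, then $C$ has positive reach at $\bar x$ for every Euclidean norm on $F$.*

(b) *If $C$ is a finite dimensional $C^1$ submanifold near $\bar x$, then it is a $C^{1,1}$ submanifold near $\bar x$.*

**Proof.** In both cases (H1) holds, and hence so does Federer's condition. For (a), apply Lemma 4.2 in the Euclidean space $F$.

For (b), write $C$ locally as the graph of a Lipschitz $C^1$ map $g$ from an open subset of the tangent space into a closed complement. The distance to a Lipschitz graph is comparable with the vertical distance. Hence (12) gives

$$\|g(u+k)+g(u-k)-2g(u)\|\le K'\|k\|^2 .$$

The compositions of $g$ with unit functionals are therefore uniformly semiconvex and semiconcave. Their derivatives are thus uniformly Lipschitz, and so $g'$ is Lipschitz. □

**Corollary 4.8.** *Let $1<p<2$, and let $X$ be an atomless $L^p$ space or $W_0^{m,p}(\Omega)$ with $\Omega$ bounded and open. Let $C$ and $C'$ be closed, locally compact, and prox-regular at a common point $\bar x$.*

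(a) *The image of $C$ under a $C^{1,1}$ diffeomorphism $\Psi$ of $X$ is prox-regular at $\Psi(\bar x)$.*

(b) *If $d_{C\cap C'}\le c\,(d_C+d_{C'})$ near $\bar x$ for some $c$, then $C\cap C'$ is prox-regular at $\bar x$.*

**Proof.** Both operations preserve local compactness and condition (12). For (a), use the local bi-Lipschitz property of $\Psi$ and the estimate $\Psi(x)+\Psi(y)-2\Psi(\frac{x+y}2)=O(\|x-y\|^2)$. Then apply Theorem 4.6. □

Neither the absence of atoms nor the compactness assumption can simply be omitted from Theorem 4.6.

**Example 4.9.** Let $1<p<2$, and let $\mu$ be a $\sigma$-finite measure with an atom $A$, such that $\dim L^p(\mu)\ge2$. Let $e$ be the normalized indicator of $A$, and let $g$ be a unit vector vanishing on $A$. Consider the compact plane $C^1$ curve

$$C=\{te+|t|^pg:\ |t|\le1\}.$$

Write $u=\alpha e+w$, with $w=0$ on $A$. By symmetry we may assume $\alpha\ge0$. If $\alpha>0$, a nearest point has $t\ge0$. With $\tau=|t|^p$, we must minimize

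$$|\tau^{1/p}-\alpha|^p+\|w-\tau g\|^p\qquad(0\le\tau\le1).$$

The first term has the nondecreasing derivative $j(1-\alpha\tau^{-1/p})$, and the second is strictly convex. So the nearest point is unique when $\alpha>0$. When $\alpha=0$ and $p\|w\|^{p-1}<1$, the only minimizer is $\tau=0$.

Thus $C$ is prox-regular at $0$. However, the points with parameters $\pm t$ are $2|t|$ apart, and for small $t$ their midpoint is at distance $|t|^p$ from $C$. Federer's condition fails.

**Example 4.10.** The unit sphere of $L^p[0,1]$, $1<p<2$, is uniformly 1-prox-regular. Arbitrarily near any of its points there is a unit vector $x$ vanishing on a set of positive measure. Let $e$ be a unit vector supported in that set. The points $(1-t^p)^{1/p}x\pm te$ lie on the sphere, and their midpoint is at distance at least $t^p/p$ from it. So Federer's condition fails at every point of the sphere.

One case is not covered by our results: that of compact sets which are not of finite type, in atomless function spaces without property (D).

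## 5. Uniformly prox-regular sets

For a nonempty closed set $C$, let $r(C)$ be the supremum of the numbers $r$ for which $C$ is uniformly $r$-prox-regular, with $r(C)=0$ if there are none. For boundedly compact sets, Theorem 1.1(b) identifies $r(C)$ with the reach of $C$, the largest thickness of a tube on which nearest points are unique.

Let $R(C)\in[0,\infty]$ be the supremum of the numbers $R\ge0$ such that

$$2R\,\langle\varphi,y-x\rangle\le\|\varphi\|\,\|y-x\|^2\qquad(x,y\in C,\ \varphi\in N_C^*(x)).$$

In Euclidean space, $r(C)=R(C)$ by [14, Theorem 4.18]. In Example 4.10, on the other hand, $r(C)=1$ and $R(C)=0$. Precompactness in measure restores Federer's formula up to constants.

**Theorem 5.1.** *Let $X$ be a 2-uniformly convex atomless function space with property (D). Let $C\subset X$ be a nonempty closed set whose bounded subsets are precompact in measure. Then*

$$\gamma R(C)\le r(C)\le8\kappa\kappa_0R(C).$$

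*If $X=L^p(\mu)$ with $1<p<2$, then*

$$(p-1)R(C)\le r(C)\le c_pR(C),\qquad c_p=\big[(p-1)^{p-1}(2-p)^{2-p}\big]^{-1/p}\le2^{1/p}.$$

**Proof.** Let $0<r<\gamma R(C)$. For $x,y\in C$ and a unit functional $\varphi\in N_C^*(x)$, inequality (2) gives

$$\|x+rJ^*\varphi-y\|^2\ge r^2-2r\langle\varphi,y-x\rangle+\gamma\|y-x\|^2\ge r^2 .$$

By Theorem 1.1(b), this proves both lower bounds. The first upper bound is Proposition 4.4 with $V=\{d_C<r\}$.

Now let $C$ be uniformly $r$-prox-regular in $L^p(\mu)$. Take distinct $x,y\in C$ and a unit functional $\varphi\in N_C^*(x)$. Put $h=(x-y)/r$ and

$$b=\Big((p-1)|J^*\varphi|^p+(2-p)\frac{|h|^p}{\|h\|^p}\Big)^{1/p},\qquad\psi=(p-1)^{-(p-1)/p}\,Jb .$$

Then $\|b\|=1$ and $Jb=b^{p-1}$, so $|\varphi|\le\psi$. For every sign $s$, inequality (5) gives

$$E(sJb,h)\le\tfrac12(2-p)^{-(2-p)/p}\|h\|^2 .$$

Proposition 2.3 yields $\langle\varphi,y-x\rangle\le\frac{c_p}{2r}\|y-x\|^2$. Hence $r\le c_pR(C)$.

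Finally, $c_p\le2^{1/p}$ because $t^t(1-t)^{1-t}\ge\frac12$ on $]0,1[$. □

Both constants for $L^p$ tend to $1$ as $p\uparrow2$, in agreement with Federer's equality.
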